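# Distributed Importance Sampling in Federated Learning via the Largest Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Uplink communication limits the scale of federated learning (FL), and importance sampling reduces it by letting each client select one of a list of candidates that the server also knows. The main theorem of Isik et al. (2024) bounds the resulting error for $N$ clients. We show that **this theorem, as stated, is false for every $N\ge2$**, already for identical Bernoulli clients. It becomes true when the two products in its error parameter are replaced by sums, a change that leaves the case $N=1$ intact. We give a short, self-contained proof of the corrected theorem for all $N$. One symmetry argument bounds the error in terms of the expected largest importance weight, and one application of Markov's inequality finishes the proof.

## 1 Introduction

In many FL methods, client $n$ finishes local training with a distribution $q_n$, and the server averages one sample from each of $q_1,\dots,q_N$. When all parties know a reference distribution $p$, these samples can be compressed. The client and the server draw the same $K_n$ candidates from $p$. The client picks one with probability proportional to $dq_n/dp$ and transmits only its index. Isik et al. (2024) build their method, KLMS, on this scheme. Their Theorem 4.1 bounds its error when $\log K_n$ exceeds $D_{KL}(q_n\|p)$ by an overhead $r$.

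Our aim is a simpler proof of that guarantee. For one client we prove it at full strength. For two or more clients the stated bound is false, so we prove a corrected bound with the same hypotheses and the same form.

The proof is organized around one number per client, the **expected largest importance weight**. Comparing the candidate list with an independent copy shows that this number controls both the numerator and the denominator of the estimator. The KL divergence enters only in a one-line estimate of the largest weight.

We make the following contributions:

1. We prove the theorem with sums in place of products, with no truncation of the test function and no independence between clients (Theorem 1).
2. We deduce from the same lemma what is gained by adding clients when the test function is bounded (Theorem 2).
3. We disprove the original statement for every $N\ge2$ (Proposition 3), and show that the corrected bound has to grow with $N$ (Proposition 4).

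## 2 Related Work

**Communication-Efficient FL:** The coding scheme is the minimal random coding of Havasi et al. (2019). Isik et al. (2024) combine it with side information in FL, and Egger et al. (2025) extend it to the downlink with a refined analysis for Bernoulli distributions. We know of no earlier correction of the $N$-client bound.

**Importance Sampling:** The closest work is Chatterjee and Diaconis (2018). Their Theorem 1.2 is the case $N=1$, and theirs is the simplest earlier proof of it that we know. They truncate the test function, split the error into three terms, and estimate each. They then combine two deviation bounds through a union bound and a perturbation estimate for the ratio. Isik et al. follow the same plan with $N$-fold sums and an additional assumption. Our proof replaces the truncation and the three estimates by one lemma, and the ratio analysis by one linear inequality.

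Chatterjee and Diaconis also propose the expected largest *normalized* weight as a convergence diagnostic, and the threshold in (4) below is theirs. Block and Shetty (2026) and Beh et al. (2026) refine the required sample size for a single sampler in terms of the tail of the density ratio. Agapiou et al. (2017) bound bias and mean squared error for bounded test functions using the second moment of the weights. Theorem 2 is an analogue without that moment, and it borrows their way of deducing the bias from a squared-error bound.

**Symmetrization:** The tools in our lemma are classical. Sign symmetry in self-normalized sums appears in Efron (1969), and its use through an independent copy in Panchenko (2003). Extracting the largest term from a symmetrized sum of squares is also standard; see Rudelson (1999).

## 3 Preliminaries

**The scheme.** Let $p,q_1,\dots,q_N$ be probability measures on a measurable space, with $L_n=D_{KL}(q_n\|p)<\infty$ and $\rho_n=dq_n/dp$. Logarithms are natural, and $q_n(h)=\int h\,dq_n$. Fix $r\ge0$. Client $n$ has $K_n=e^{L_n+r}$ candidates $Y_{n,1},\dots,Y_{n,K_n}$, drawn i.i.d. from $p$. Our upper bounds need only $K_n\ge e^{L_n+r}$, while our counterexamples have exact equality. Define

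$$
w_{n,k}=\frac{\rho_n(Y_{n,k})}{K_n},\qquad \hat q_n(h)=\sum_{k=1}^{K_n} w_{n,k}\,h(Y_{n,k}),\qquad Z_n=\hat q_n(1),
$$

so that $\mathbb E\,\hat q_n(h)=q_n(h)$. The client sends index $k$ with probability $w_{n,k}/Z_n$. If $Z_n=0$, it sends an arbitrary index.

**The discrepancy.** Let $f$ be a real function that lies in every $L^2(q_n)$, with mean $I_n$ and variance $\sigma_n^2$ under $q_n$. Let $J_n$ be the mean of $f$ at the selected candidate, given the list. Thus $J_n=\hat q_n(f)/Z_n$ when $Z_n>0$. The error to be bounded is $|J-I|$, where

$$
J=\frac1N\sum_n J_n,\qquad I=\frac1N\sum_n I_n .
$$

For independent $X_n\sim q_n$, the norm used by Isik et al. is given by

$$
\|f\|^2=\mathbb E\Big[\Big(\frac1N\sum_n f(X_n)\Big)^2\Big]=I^2+s^2,\qquad\text{where}\quad s^2=\frac1{N^2}\sum_n\sigma_n^2 .
$$

We exclude the degenerate case $\|f\|=0$, in which the event in (1) below is certain.

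**The published claim.** Put $\tau_n=\mathbb P(\log\rho_n(X_n)>L_n+r/2)$. Theorem 4.1 of Isik et al. asserts that

$$
\mathbb P\Big(|J-I|\ge\frac{2\|f\|\epsilon}{1-\epsilon}\Big)\le2\epsilon \tag{1}
$$

when $\epsilon$ equals

$$
\epsilon_\Pi=\bigg(\sqrt{\prod_{n=1}^N e^{-r/2}}+2\sqrt{\prod_{n=1}^N\tau_n}\;\bigg)^{1/2}. \tag{2}
$$

Only $\epsilon<1$ is of interest, since the bound is otherwise vacuous.

## 4 Error Bounds via the Largest Weight

Section 4.1 gives the corrected theorem, and Section 4.2 treats the effect of averaging over clients. Both are stated in terms of

$$
\kappa_n=\mathbb E\max_k w_{n,k},\qquad \kappa=\sum_{n=1}^N\kappa_n . \tag{3}
$$

A weight above $e^{-r/2}$ can only come from a candidate with $\log\rho_n>L_n+r/2$. Hence $\max_k w_{n,k}\le e^{-r/2}+\hat q_n(\mathbf 1\{\log\rho_n>L_n+r/2\})$, and taking expectations gives

$$
\kappa_n\le e^{-r/2}+\tau_n . \tag{4}
$$

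### 4.1 The Corrected Theorem

**Theorem 1.** *Whatever the dependence between the lists of different clients, every $t>0$ satisfies*

$$
\mathbb P(|J-I|\ge t)\le2\sqrt\kappa\,\Big(1+\frac st\Big). \tag{5}
$$

*Consequently, (1) holds for every $\epsilon\ge\big(Ne^{-r/2}+\sum_n\tau_n\big)^{1/4}$, and in particular for*

$$
\epsilon_\Sigma=\bigg(\sqrt{\sum_{n=1}^N e^{-r/2}}+2\sqrt{\sum_{n=1}^N\tau_n}\;\bigg)^{1/2}.
$$

The complete proof is in Appendices A.1 and A.2. For $N=1$ we have $\epsilon_\Sigma=\epsilon_\Pi$, so we recover the published statement with its constants. For general $N$, raising $r$ by $2\log N$ cancels the factor $N$ in the first term. The second term requires the tails to be small in total.

### 4.2 The Gain from Client Participation

The norm $\|f\|$ can shrink like $N^{-1/2}$, so (1) becomes more demanding as $N$ grows. In absolute terms, additional clients do help. The next result applies, after rescaling, to bounded updates such as binary masks and signs.

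**Theorem 2.** *Let $0\le f\le1$, let the clients' lists be independent, and put $\bar\kappa=\kappa/N\le e^{-r/2}+\frac1N\sum_n\tau_n$. Then*

$$
|\mathbb EJ-I|\le6\bar\kappa,\qquad \operatorname{Var}(J)\le\frac{18\bar\kappa}{N}.
$$

Appendix A.3 derives this from the same lemma. Averaging divides the variance by $N$, but it leaves in place a bias that the clients share.

## 5 Counterexamples

All examples live on $\{0,1\}$ and have identical clients. They work both for independent lists and for one list shared by all clients.

### 5.1 The Published Bound Fails for Every $N\ge2$

**Proposition 3.** *For every $N\ge2$ and $C>0$, there are Bernoulli distributions $p$ and $q_1=\dots=q_N$, and an overhead $r>0$, such that all $\tau_n$ vanish and $f(x)=x$ satisfies*

$$
\mathbb P\Big(|J-I|\ge\frac{C\|f\|\epsilon_\Pi}{1-\epsilon_\Pi}\Big)>C\epsilon_\Pi .
$$

The construction is in Appendix A.4. The case $C=2$ contradicts the published theorem, and larger constants do not repair it. Neither does the additional assumption made in the proof of Theorem C.1 of Isik et al. That assumption compares expectations over the tail events, which here are null.

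The faulty step in that proof is the variance computation. It treats the $\prod_nK_n$ summands of an $N$-fold sum as uncorrelated, although they share the same $\sum_nK_n$ candidates. For instance, if all $q_n=p$, the estimator is an average of $NK$ independent values and has variance $\sigma^2/(NK)$. The step in question gives $\sigma^2/(NK^N)$.

### 5.2 The Tails Add Up

**Proposition 4.** *Fix $N\ge1$, $r\ge0$ and $m\in(0,1)$. Let $q_n=\mathrm{Bern}(m)$, $p=\mathrm{Bern}(u)$ and $f(x)=x-m$. Along a sequence $u\to0$ we have $\tau_n=m$, $\kappa_n\to m$, and, with probability tending to one,*

$$
|J-I|=m\ \ge\ \|f\|\Big(\sum_n\tau_n\Big)^{1/2}.
$$

This is proved in Appendix A.5. Since $\|f\|=s$ here, the error scale $s\sqrt\kappa$ in (5) is attained for every $N$.

Now take $N$ large and $m=1/N$. The error is at least $\|f\|$ with probability near one, although each tail equals $1/N$ and $r$ is as large as we like. So (1) cannot hold with any $\epsilon$ that tends to zero, uniformly in $N$, as $e^{-r}$ and $\max_n\tau_n$ do. In particular, the sum of the tails cannot be replaced by their product, their average or their maximum.

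Both orders in Theorem 2 are also attained. With $f(x)=x$, Proposition 4 gives $|\mathbb EJ-I|/\bar\kappa\to1$. With the same $f$, independent lists and $q_n=p=\mathrm{Bern}(1/2)$, we have $\bar\kappa=1/K$ and $\operatorname{Var}(J)=\bar\kappa/(4N)$.

## 6 Discussion & Conclusion

The guarantee of Isik et al. (2024) holds as published only for $N=1$. With sums in place of products it holds for all $N$, and it follows from a single estimate involving the largest weight. The rule of spending about $D_{KL}(q_n\|p)$ nats per client survives, provided the overhead makes the tails small. The exponential improvement in $N$ does not. These findings do not bear on the experimental results of that paper. We have shown that the error scale in Theorem 1 is sharp, but we do not claim that its constants or its failure probability are optimal.

## Appendix A: Proofs

We begin with a lemma about one client, derive the two theorems from it, and end with the counterexamples. We use the convention $0/0=0$ and write

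$$
D_n=J_n-I_n,\qquad A_n=\hat q_n(f-I_n)=Z_nD_n .
$$

The last equality also holds when $Z_n=0$, because both sides then vanish.

### A.1 The Swapping Lemma

**Lemma A.1.** *For every $h\in L^2(q_n)$,*

$$
\mathbb E\,\frac{(\hat q_n(h)-q_n(h))^2}{\hat q_n(h^2)+q_n(h^2)}\le2\kappa_n .
$$

*Proof.* Let $Y=(Y_k)$ be the list of client $n$, with weights $w_k$ and values $h_k=h(Y_k)$. Use primes for an independent copy of the list, and set

$$
d_k=w_kh_k-w_k'h_k',\qquad S=\sum_kd_k,\qquad T=\sum_k\big(w_kh_k^2+w_k'h_k'^2\big).
$$

By Cauchy–Schwarz, $d_k^2\le(w_k+w_k')(w_kh_k^2+w_k'h_k'^2)$, so

$$
\sum_kd_k^2\le T\max_k(w_k+w_k').
$$

In particular, $S=0$ when $T=0$, and each $d_jd_k/T$ is integrable.

Swapping $Y_k$ with $Y_k'$ preserves the joint law, fixes $T$ and every $d_j$ with $j\ne k$, and reverses the sign of $d_k$. Hence $\mathbb E[d_jd_k/T]=0$ for $j\ne k$, and

$$
\mathbb E\,\frac{S^2}{T}=\mathbb E\,\frac{\sum_kd_k^2}{T}\le2\kappa_n .
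$$

The fraction in the statement equals $\mathbb E[S\mid Y]^2/\mathbb E[T\mid Y]$, which is at most $\mathbb E[S^2/T\mid Y]$ by Cauchy–Schwarz. Taking expectations gives the result. ∎

### A.2 Proof of Theorem 1

Put $A=\frac1N\sum_n|A_n|$ and $M=\max_n(1-Z_n)_+$. Since $0\le1-M\le Z_n$ for every $n$,

$$
(1-M)\,|J-I|\le\frac1N\sum_nZ_n|D_n|=A .
$$

Thus $|J-I|\ge t$ forces $M+A/t\ge1$, and Markov's inequality gives

$$
\mathbb P(|J-I|\ge t)\le\mathbb EM+\frac{\mathbb EA}{t}. \tag{6}
$$

Lemma A.1 with $h=1$ yields

$$
(\mathbb EM)^2\le\sum_n\mathbb E(1-Z_n)_+^2\le\sum_n2\,\mathbb E\,\frac{(Z_n-1)^2}{Z_n+1}\le4\kappa .
$$

With $h=f-I_n$, the numerator in the lemma is $A_n^2$ and the denominator has mean $2\sigma_n^2$. Applying Cauchy–Schwarz to the expectation and then to the sum over $n$, we get

$$
\mathbb EA\le\frac1N\sum_n\sqrt{2\kappa_n}\,\sqrt{2\sigma_n^2}\le2s\sqrt\kappa .
$$

Substituting both estimates into (6) proves (5).

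Finally, let $0<\epsilon<1$ satisfy $\epsilon^4\ge Ne^{-r/2}+\sum_n\tau_n$. Then $\sqrt\kappa\le\epsilon^2$ by (4). For $t=2\|f\|\epsilon/(1-\epsilon)$, the inequality $s\le\|f\|$ shows that the right side of (5) is at most

$$
2\epsilon^2\Big(1+\frac{1-\epsilon}{2\epsilon}\Big)=\epsilon(1+\epsilon)\le2\epsilon .
$$

This is (1). It applies to $\epsilon_\Sigma$ because $\epsilon_\Sigma^4\ge Ne^{-r/2}+4\sum_n\tau_n$. ∎

### A.3 Proof of Theorem 2

Here $|f-I_n|\le1$ and $|D_n|\le1$. For both $h=f-I_n$ and $h=1$, the denominator in Lemma A.1 is at most $1+Z_n$, so

$$
\mathbb E\,\frac{A_n^2}{1+Z_n}\le2\kappa_n,\qquad \mathbb E\,\frac{(1-Z_n)^2}{1+Z_n}\le2\kappa_n .
$$

The identity $(1+Z_n)D_n=2A_n+(1-Z_n)D_n$ implies

$$
\sqrt{1+Z_n}\,|D_n|\le\frac{2|A_n|+|1-Z_n|}{\sqrt{1+Z_n}} .
$$

By the triangle inequality in $L^2$, it follows that $\mathbb E[(1+Z_n)D_n^2]\le(3\sqrt{2\kappa_n})^2=18\kappa_n$. Independence now gives

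$$
\operatorname{Var}(J)\le\frac1{N^2}\sum_n\mathbb ED_n^2\le\frac{18\bar\kappa}{N}.
$$

Since $\mathbb E[Z_nD_n]=\mathbb EA_n=0$, Cauchy–Schwarz also gives

$$
|\mathbb ED_n|=\big|\mathbb E[(1-Z_n)D_n]\big|\le\sqrt{2\kappa_n\cdot18\kappa_n}=6\kappa_n .
$$

Averaging over $n$ bounds the bias. ∎

### A.4 Proof of Proposition 3

Put $\lambda=(C+1)^2$. For a large integer $K$, take

$$
p=\mathrm{Bern}(\lambda/K),\qquad q_n=\mathrm{Bern}(m),\qquad m=\lambda/\sqrt K .
$$

Then $\rho_n(1)=\sqrt K$ and $0<\rho_n(0)<1$. The common divergence $L$ therefore satisfies $0\le L\le m\log\sqrt K\to0$ as $K\to\infty$.

Set $r=\log K-L>0$, so that $K_n=K$. Since $L+r/2\ge\log\sqrt K$, every $\tau_n$ is zero. Using $N\ge2$, we obtain

$$
\epsilon_\Pi=e^{-Nr/8}\le e^{-r/4}=(1+o(1))K^{-1/4}.
$$

The variable $\frac1N\sum_nX_n$ lies in $[0,1]$ and has mean $m$, so $\|f\|\le\sqrt m$.

Consider the event that all candidates equal $0$. On it $J=0$, and for large $K$,

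$$
|J-I|=m\ge\sqrt m\,\|f\|=(C+1)K^{-1/4}\|f\|>\frac{C\|f\|\epsilon_\Pi}{1-\epsilon_\Pi}.
$$

For independent lists this event has probability $(1-\lambda/K)^{NK}\to e^{-\lambda N}>0$, and for a shared list its probability is larger. Since $C\epsilon_\Pi\to0$, every sufficiently large $K$ gives the claim. ∎

### A.5 Proof of Proposition 4

The common divergence $L$ is continuous in $u$ and equals $m\log(1/u)+O(1)$ as $u\to0$. We can therefore let $u\to0$ through values for which $K=e^{L+r}$ is an integer. Then $K=\Theta(u^{-m})$, so $K\to\infty$ and $Ku\to0$. For small $u$,

$$
\rho_n(0)<1\le e^{L+r/2}\le K<m/u=\rho_n(1),
$$

which gives $\tau_n=m$.

A list contains a $1$ with probability $(1+o(1))Ku$, and its largest weight is then $m/(Ku)$. Otherwise all its weights are below $1/K$. Hence $\kappa_n\to m$.

With probability at least $1-NKu\to1$, all candidates equal $0$. In that case $J=-m$, while $I=0$. Finally, $\|f\|^2=m(1-m)/N\le m/N$, so $m\ge\|f\|\sqrt{Nm}=\|f\|\,(\sum_n\tau_n)^{1/2}$. ∎
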